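# WHAT DOES IT COST TO SHARE ONE DENOISER ACROSS NOISE LEVELS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model asks one time-conditioned network to do the work of a separate denoiser at every noise level. We study what this costs in the worst case over data distributions on $\mathbb R^n$ with finite second moment. On one octave of Gaussian noise, we compare the likelihood-weighted loss of the best shared network of size $KS$ with that of the best networks of size $S$ chosen separately at each level. Weights have finite precision, and $S$ is at least a fixed polynomial in $n$. For every distribution and $1\le K\le n$, sharing costs $O(n/K)$ nats. This is tight for every fixed $\alpha>0$ and large $n$ when $K\le n^{1/2-\alpha}$ and $S\le 2^{\sqrt n}$. Just above $K=\sqrt n$ the cost collapses: $K=O(\sqrt n\log^3 n)$ brings it below any fixed inverse power of $n$, for every distribution and however inaccurate the separate networks are. The exponent $1/2$ remains necessary when the separate networks are almost Bayes-optimal. The collapse comes from a distribution-independent rule for combining finitely many denoisers. The lower bounds are unconditional and use polar codes to make different noise levels require independent information. The results concern what networks can represent, not how they are trained.

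## 1 INTRODUCTION

A diffusion model poses a different regression problem at each noise level and usually solves all of them with the same weights. Some systems instead divide the noise range among several expert networks (Balaji et al., 2022). We ask: *how much larger must one shared network be to do as well as a separate network at every noise level?*

Let $X\in\mathbb R^n$ have finite second moment, and let $Y_t=X+tG$ with $G\sim\mathcal N(0,I_n)$ independent of $X$. Write $P_t$ for the law of $Y_t$ and $f_t^\star(y)=\mathbb E[X\mid Y_t=y]$ for the Bayes denoiser. The excess risk of a denoiser $f$ is

$$\mathcal R(f,t)=\mathbb E\|f(Y_t)-f_t^\star(Y_t)\|^2 .$$

Suppose that a reverse diffusion driven by denoisers $f_t$ starts from $\pi_T$ and ends with law $\widehat P_\tau$. Under the regularity conditions of Song et al. (2021, Theorem 1),

$$\mathrm{KL}(P_\tau\|\widehat P_\tau)\le \mathrm{KL}(P_T\|\pi_T)+\int_\tau^T\frac{\mathcal R(f_t,t)}{t^3}\,dt. \tag{1}$$

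We measure the cost of sharing by this integral, in nats.

Anonymous (2026) studied sharing for denoisers that act coordinatewise in an orthogonal frame. They showed that one frame is exact at all levels precisely when the data have independent components in it. They also defined a *tying cost*: the increase in the integral in (1) when a single frame must serve all levels. Practical data are not independent, and practical networks are not coordinatewise. We therefore keep this notion of cost, allow arbitrary data, and replace frames by arbitrary networks of a given size.

Our main result describes the worst-case tying cost on an octave of noise. Give each noise level its own finite-precision network of size $S$, and give the shared network size $KS$. For fixed $\alpha>0$, large $n$, $n^C\le S\le2^{\sqrt n}$ and $2^{-n}\le\eta\le1$, we obtain:

| Size multiplier | Worst-case tying cost |
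|---|---|
| $1\le K\le n^{1/2-\alpha}$ | $\Theta(n/K)$ |
| $K\ge C\sqrt n\log^3(n/\eta)$ | at most $\eta$ |

The cost stays above $\sqrt n$ throughout the first regime and is negligible in the second.

**Two notions of accuracy.** If error is measured per coordinate, as in bits per dimension, sharing is always cheap: a multiplier $O(1/\varepsilon)$ loses $\varepsilon$ nats per coordinate on an octave, for any $\varepsilon\ge1/n$. If error is measured for the whole distribution, the worst-case multiplier is $n^{1/2\pm o(1)}$.

**Contributions.** In the setting just described, we prove the following.

1. **The price of sharing.** We give matching bounds on the tying cost below $K=n^{1/2-\alpha}$ and locate its collapse up to a factor $n^{o(1)}$ (Theorem 3.1).
2. **A shared representation for every distribution.** The outputs of $\widetilde O(\sqrt n)$ randomly selected experts, combined with time-dependent scalar weights, match the whole continuum of experts in expectation, up to a small additive error. The selection and the weights depend on neither the data nor the experts (Theorem 4.1).
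3. **Unconditional lower bounds at polynomial size.** Some distributions have almost exact size-$S$ denoisers level by level, yet every network of size $n^{1/2-\alpha}S$ has constant error. The obstruction also holds for the KL error of any fixed sampler built on such a network (Theorem 5.1).

## 2 Related Work

**Sharing and expert denoisers.** Besides the frame theory of Anonymous (2026), there is substantial practical interest in specialization by noise level. Balaji et al. (2022) train experts on separate intervals, and Issachar et al. (2026) use approximation theory to place the boundaries. Tsui et al. (2026) compare shared and separate networks experimentally, including at matched parameter counts. We give the worst-case relation between the two designs.

**Counting noise levels.** The scale $\sqrt n$ is known from query complexity. Xun & Price (2026) show that a sampler making polynomially many queries to an approximate score oracle needs $\widetilde\Omega(\sqrt n)$ distinct levels. Their random codebooks are informative only in a narrow noise window; Kou & Wang (2026) use this mechanism for parallel sampling. We also use narrow windows. Large random codebooks do not provide small denoisers, however, and a comparison of network sizes needs a small denoiser at every level.

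In the other direction, Appendix C of *Score Accuracy and the Query Complexity of Diffusion Sampling* (2026) reconstructs scores for a sampler from $\widetilde O(\sqrt n)$ random levels by piecewise polynomial fits. Thus neither the number of levels in Theorem 4.1 nor the use of polynomials is new. What we add is the leading constant one, for experts of arbitrary accuracy. Any larger constant would allow a tying cost of order $n$.

**Coding and estimation tools.** Polarization and successive decoding are due to Arıkan (2009). Large kernels give nearly optimal speed of polarization (Guruswami et al., 2022; Wang & Duursma, 2021). Appendix C follows their strategy to prove the version we need. Our placement of hidden bits follows the wiretap scheme of Mahdavifar & Vardy (2011). We also use the random interpolation of Ermakov & Zolotukhin (1960), a conjugation by exponential weights in the manner of Combes & Thomas (1973), and the information–estimation identities of Guo et al. (2005) and Verdú (2010).

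## 3 The Tying Cost of General Networks

**Networks and size.** A *network* is a directed acyclic computation graph with $n$ designated output nodes. Its sources are the input coordinates and the constant $1/2$. Every other node is a gate computing one of

$$a+b,\qquad a-b,\qquad ab,\qquad \max(a,b),\qquad \mathbf 1\{a\ge b\}.$$

The *size* $|f|$ is the number of gates. A weight with $p$ binary digits costs $O(p)$ gates, so size accounts for both parameters and precision. The model includes ReLU networks, multiplicative conditioning and hard routing. Adding a fixed finite set of measurable unary or binary gates changes only the constants below.

**Shared and untied losses.** The integral in (1) is unchanged when $X$, $t$ and the denoisers are rescaled together. We therefore work on the octave $[1,2]$ and set

$$\mathcal L(F)=\int_1^2\frac{\mathcal R(F(\cdot,t),t)}{t^3}\,dt .$$

With $F$ ranging over networks with input $(y,t)$ and $f$ over networks with input $y$, define

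$$
\begin{aligned}
\mathcal B_{\rm share}(S)&=\min_{|F|\le S}\mathcal L(F),\qquad
\mathcal B_{\rm untied}(S)=\int_1^2\frac{\min_{|f|\le S}\mathcal R(f,t)}{t^3}\,dt,\\
\Delta_{\rm tie}(S,K)&=\mathcal B_{\rm share}(KS)-\mathcal B_{\rm untied}(S).
\end{aligned}\tag{2}
$$

The untied benchmark may choose a different network at every real $t$. We call these networks *experts*.

**Theorem 3.1 (The price of sharing).** *There are absolute constants $c,C>0$ such that the following hold for $n\ge2$ and $S\ge n^C$.*

- *(i) For every law of $X$ and every $1\le K\le n$,*
$$\Delta_{\rm tie}(S,K)\le Cn/K.$$
- *(ii) For every law of $X$, every $\eta\in[2^{-n},1]$ and every $K\ge C\sqrt n\log^3(n/\eta)$,*
$$\Delta_{\rm tie}(S,K)\le\eta.$$
- *(iii) Let $0<\alpha<1/2$, $n\ge n_0(\alpha)$, $S\le2^{\sqrt n}$ and $1\le K\le n^{1/2-\alpha}$. Some law on $\{-1,1\}^n$ satisfies*
$$\Delta_{\rm tie}(S,K)\ge cn/K.$$

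Part (i) is elementary. An expert can serve a slightly cleaner level if noise is first added to its input, and averaging allows that noise to be fixed in advance (Appendix A.2). Part (iii) shows that no architecture improves on this device by more than a constant, in the worst case, until $K$ approaches $\sqrt n$. The next two sections explain parts (ii) and (iii).

## 4 Why Sharing Becomes Free

Part (ii) follows from a statement that makes no reference to network size. Let $\operatorname{clip}_r$ denote projection onto $[-r,r]^n$.

**Theorem 4.1 (Finitely many experts match the continuum).** *Let $n\ge2$, $0<\eta\le1$ and $r=\lceil C\log(n/\eta)\rceil$. There are $m=O(\sqrt n\,r^3)$ random levels $t_j\in[1,2]$ and random functions $\omega_j:[1,2]\to\mathbb R$, whose joint law depends only on $n$ and $\eta$, with the following property. For every law of $X$ and every jointly measurable family $(f_t)$, the denoiser*

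$$F(y,t)=y+\sum_{j=1}^m\omega_j(t)\operatorname{clip}_r\big(f_{t_j}(y)-y\big) \tag{3}$$

*satisfies*

$$\mathbb E\,\mathcal L(F)\le\int_1^2\frac{\mathcal R(f_t,t)}{t^3}\,dt+\eta. \tag{4}$$

*At most $4r^2$ of the weights are nonzero at any $t$.*

The clipped residuals in (3) form a representation that does not depend on $t$. The noise level enters only through the final linear combination. The experts need not be accurate, and they need not vary continuously with $t$.

The proof works in windows of width about $1/(r\sqrt n)$. For most inputs $y$, both the Bayes denoiser and the density of $Y_t$ at $y$ are analytic in the noise parameter across such a window. This suggests projecting $t\mapsto f_t(y)$ onto polynomials of low degree.

**The unknown weight.** At a fixed $y$, the loss weights each level by the density of $Y_t$ at $y$. Orthogonal projection for this weight would never increase the error, but the weight is unknown and varies with $y$. Projection for a fixed weight can increase the error by a fraction of itself, and that error can be of order $n$.

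We instead multiply the Legendre coefficient of degree $a$ by $(1-4^{a-r})_+$. This filter almost preserves the Bayes denoiser. It is also a contraction for *every* sufficiently slowly varying analytic weight, with slack at high degrees. The slack pays for the variance of estimating the coefficients from finitely many experts. The proof is in Appendix B.

**Consequence for reverse diffusion.** If $T=2^\nu\tau$, apply Theorem 4.1 on each octave with tolerance $\eta/\nu$. Then $O(\nu\sqrt n\log^3(n\nu/\eta))$ experts match the integral in (1) for the entire untied family, up to an additive $\eta$.

## 5 Why Smaller Shared Networks Can Fail

**Theorem 5.1 (Hard families).** *Fix $0<\alpha<1/2$ and $q\ge1$. Let $n\ge n_0(\alpha,q)$, $n^C\le S\le2^{\sqrt n}$ and $1\le K\le n^{1/2-\alpha}$. For each of the two pairs*

$$(\varepsilon,\Gamma)=\big(n^{1/2+\alpha/2},\ cn/K\big),\qquad(\varepsilon,\Gamma)=\big(n^{-q},\ 1/4\big),$$

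*there is a finite family of laws on $\{-1,1\}^n$ such that:*

- *(a) every member has $\mathcal B_{\rm untied}(S)\le\varepsilon$;*
- *(b) some member has $\mathcal B_{\rm share}(KS)\ge\Gamma$;*
- *(c) for any fixed assignment of a law $\widehat P_F$ to each network $F$, some member has $\min_{|F|\le KS}\mathrm{KL}(P_1\|\widehat P_F)\ge\Gamma$.*

*The constants $c,C$ are absolute.*

The first pair gives Theorem 3.1(iii), after decreasing $c$, because $n/K\ge n^{1/2+\alpha}$. The second shows that the threshold persists for almost exact experts. Part (c) covers every sampler whose only dependence on the data is through $F$, so the obstruction is not caused by looseness in (1).

**One table per noise window.** Divide $[1,2]$ into $L\asymp K$ windows. Give each window an independent random lookup table, as large as a network of size $S$ can store. A data point consists of a window index, a table address, and a randomized encoding of the entry at that address.

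The encoding has a sharp threshold in the chosen window. At lower noise, the entry can be read from the observation. At higher noise, it has little effect on the law of the observation. A denoiser therefore needs the table only inside the window. Each expert stores one table, while a shared network needs all $L$.

**Efficient thresholds.** The experts must also carry out the decoding within their size budget. Polar codes with large kernels allow this in windows as narrow as $n^{-1/2+o(1)}$. A window of width $1/L$ can hide $\Theta(n/L)$ bits, which yields the rate $n/K$. When it hides one bit, we can compute the posterior mean throughout the transition, which yields the second pair. The proofs are in Appendices C and D.

## 6 Discussion and Conclusion

An exact shared frame requires independent components. A shared network of moderately larger size requires no structure in the data. On an octave, and in the size range of Theorem 3.1, the worst-case cost is $\Theta(n/K)$ until the multiplier $K$ approaches $\sqrt n$, and it is negligible shortly afterwards.

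These are statements about representation. They give no guarantee for optimization or generalization, and we report no experiments. The hard laws are built from codes, and natural data may be much easier. The lower bounds use finite precision and a single octave, so we do not claim optimal dependence on $T/\tau$. Two questions remain open: the shape of the transition near $K=\sqrt n$, and whether the full rate $n/K$ can occur when polynomial-size experts have negligible error.

## A Networks and the Elementary Upper Bound

Logarithms and information quantities use base $e$ unless stated otherwise. All polynomial size and time bounds have absolute exponents.

### A.1 Preliminaries

We use three standard facts about networks.

- **(N1)** For $S\ge\max(n,135)$, networks of size at most $S$ compute at most $S^{4S}$ functions. There are at most $3S$ nodes, so at most $(45S^2)^S(3S)^n$ choices of gates and outputs.
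- **(N2)** Networks simulate Boolean circuits with constant overhead. Extracting $p$ binary digits of a number, or assembling a number from $p$ digits, takes $O(p)$ gates. Hence a polynomial-time algorithm with polynomially many stored bits, applied to rounded inputs, gives a network of polynomial size.
- **(N3)** Every Boolean function of $a$ bits has a circuit with $O(2^a/a)$ gates (Lupanov, 1958).

Put $\beta=t^{-2}$. The measure $dt/t^3$ on $[1,2]$ becomes $d\beta/2$ on $[1/4,1]$. By orthogonality,

$$\mathbb E\|f(Y_t)-X\|^2=\mathcal R(f,t)+\mathbb E\|f_t^\star(Y_t)-X\|^2.$$

The identity map has size zero and excess risk at most $nt^2$. Thus $\mathcal B_{\rm share}$ and $\mathcal B_{\rm untied}$ are at most $n$. There are finitely many networks of each size, so the best expert can be chosen measurably in $t$.

**Lemma A.1 (Clipping).** *Let $\bar f(y)=y+\operatorname{clip}_b(f(y)-y)$. For $t\le2$,*
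$$\mathcal R(\bar f,t)\le\mathcal R(f,t)+Cne^{-b^2/16}.$$

*Proof.* Consider a coordinate $z\sim\mathcal N(0,t^2)$ of $X-Y_t$. If $|z|\le b$, clipping cannot increase the error in estimating it. Otherwise the clipped error is at most $2|z|$. Cauchy–Schwarz gives $\mathbb E[4z^2;|z|>b]\le Ce^{-b^2/16}$. □

### A.2 Proof of Theorem 3.1(i)

For $K<2$, use the identity map. Otherwise let $k=\lfloor K/2\rfloor$ and $\delta=3/(4k)$. Let $f_\beta$ be the best expert at $\beta$, clipped with $b=n$, and let $\rho(\beta)$ be its mean squared error. Clipping costs $O(1)$ in total.

Averaging over an offset $u\in[0,\delta]$ gives a grid $\beta_j=1/4+u+j\delta$, for $0\le j<k$, such that

$$\delta\sum_j\rho(\beta_j)\le\int_{1/4}^1\rho(\beta)\,d\beta.$$

Given $z\in\mathbb R^n$, set $F(y,t)=y$ for $\beta<\beta_0$, and

$$F(y,t)=f_{\beta_j}\big(y+(\beta_j^{-1}-t^2)^{1/2}z\big)\qquad\text{for }\beta\in[\beta_j,\beta_j+\delta).$$

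If $z$ is an independent standard Gaussian vector, the mean squared error on cell $j$ is exactly $\rho(\beta_j)$. The initial interval contributes at most $2n\delta$. Since $\mathbb E\|z\|^2/n=1\le n/K$, some fixed $z$ satisfies

$$\mathcal L(F)+\|z\|^2/n\le\mathcal B_{\rm untied}(S)+O(n/K).$$

In particular, $\|z\|=O(n)$.

It remains to round. From $O(\log n)$ digits of $t$, a polynomial-size network computes the cell index and computes the shift to within $n^{-4}$. It can fail only on a set of $t$ of measure $n^{-4}$, where we keep the shift of norm $O(n)$.

Because of clipping, the squared error has $L^2$ norm $O(n^3)$ at every $t$. Changing the shift by $v$ amounts to multiplying the law of $G$ by a density of variance $e^{\|v\|^2/t^2}-1$. By Cauchy–Schwarz, rounding therefore changes $\mathcal L$ by $O(1)$. The total size is $kS+n^{O(1)}\le KS$. □

## B Proofs for Lossless Sharing

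Let $\|\cdot\|$ also denote the norm of $L^2([-1,1],dx/2)$, for scalar or vector-valued functions. Write $\|e\|_w^2=\langle we,e\rangle$. Let $\phi_0,\phi_1,\dots$ be the orthonormal Legendre polynomials, and let $\Pi$ project onto degrees below $r$. Define, coordinatewise,

$$\Lambda\phi_a=\min(1,4^{a-r})\,\phi_a,\qquad M=I-\Lambda .$$

Then $M\Pi=M$, $\|M\|\le1$, and

$$\|e-\Pi e\|\le\|\Lambda e\|\le\|\Lambda^{1/2}e\|. \tag{5}$$

### B.1 One filter contracts every slowly varying weight

**Lemma B.1.** *Let $w$ be holomorphic near the disc $|x|\le8$ and real on $[-1,1]$. Suppose that $w(0)=1$ and $|w-1|\le0.1$ on the disc. Then every $e\in L^2$ satisfies*

$$\|Me\|_w^2+0.7\,\|\Lambda^{1/2}e\|^2\le\|e\|_w^2 .$$

*Proof.* In the Legendre basis, multiplication by $x$ is the sum of a raising shift and a lowering shift, each with weights at most one. Consecutive eigenvalues of $\Lambda^{1/2}$ have ratio in $[1,2]$. Hence $\|\Lambda^{1/2}x\Lambda^{-1/2}\|\le3$.

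By Cauchy's estimate, $w=1+\sum_{k\ge1}w_kx^k$ with $|w_k|\le0.1\cdot8^{-k}$. Therefore

$$\|\Lambda^{1/2}w\Lambda^{-1/2}-I\|\le0.1\sum_{k\ge1}(3/8)^k<0.1 .$$

Applying this to $\Lambda^{1/2}e$ gives $\langle we,\Lambda e\rangle\ge0.9\|\Lambda^{1/2}e\|^2$. Also $\|\Lambda e\|_w^2\le1.1\|\Lambda^{1/2}e\|^2$. The claim follows from

$$\|e\|_w^2-\|Me\|_w^2=2\langle we,\Lambda e\rangle-\|\Lambda e\|_w^2. \qquad\square$$

### B.2 Unbiased interpolation

Draw $(x_1,\dots,x_r)$ with density $\det[\phi_a(x_j)]^2/r!$ relative to the uniform probability on $[-1,1]^r$, where $0\le a<r$. Interpolate a function $u$ at these points by a polynomial of degree below $r$. Let $\widehat\Pi u$ be the average of $4r$ independent such interpolants.

**Lemma B.2 (Ermakov & Zolotukhin, 1960).** *For $u\in L^2$,*

$$\mathbb E\,\widehat\Pi u=\Pi u,\qquad\mathbb E\|\widehat\Pi u-\Pi u\|^2=\tfrac14\|u-\Pi u\|^2 .$$

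*Each Lagrange basis polynomial has expected squared norm one.*

*Proof.* It suffices to treat scalar $u$. By Cramer's rule, coefficient $a$ of one interpolant is a ratio of determinants, with $\phi_a$ replaced by $u$ in the numerator. We use Andréief's identity

$$\frac1{r!}\int\det[u_a(x_j)]\det[v_a(x_j)]=\det[\langle u_a,v_b\rangle].$$

It shows that the coefficient has mean $\langle u,\phi_a\rangle$ and second moment $\|u\|^2-\sum_{b<r,\,b\ne a}\langle u,\phi_b\rangle^2$. Its variance is thus $\|u-\Pi u\|^2$. Sum over the $r$ coefficients and average the $4r$ copies.

Each coefficient of a Lagrange basis polynomial is a signed minor divided by the determinant. The same identity gives it second moment $(r-1)!/r!=1/r$. □

### B.3 Analyticity in the noise level

Partition $[1/4,1]$ into $O(r\sqrt n)$ windows of the form

$$\beta=\beta_0(1+hx),\qquad x\in[-1,1],\qquad h\le\frac1{320\,r\sqrt n}.$$

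Fix one window. Write $P^x$ for the law of the observation at parameter $x$, and $\mathbb E_0$ for expectation under the joint law of $(X,Y)$ at $x=0$. Define

$$w_y(x)=\frac{dP^x}{dP^0}(y),\qquad g_y(x)=f^\star_{t(x)}(y)-y,\qquad\sigma(y)^2=\mathbb E_0\big[\|X-y\|^2\mid y\big].$$

Note that $\mathbb E_0\sigma^2=n/\beta_0\le4n$.

**Lemma B.3.** *There is a set $\Omega\subset\mathbb R^n$ with $P^x(\Omega^c)\le3e^{-r/2}$ for all $x\in[-1,1]$ such that, for $y\in\Omega$, the weight $w_y$ satisfies the hypotheses of Lemma B.1 and $\|\Lambda g_y\|\le4^{1-r}\sigma(y)$.*

*Proof.* Put $D=(\beta_0\|X-Y\|^2-n)/2$. Bayes' formula gives

$$w_y(x)=(1+hx)^{n/2}e^{-nhx/2}\,\mathbb E_0[e^{-hxD}\mid y],\qquad
g_y(x)=\frac{\mathbb E_0[(X-y)e^{-hxD}\mid y]}{\mathbb E_0[e^{-hxD}\mid y]}. \tag{6}$$

The conditional expectations are holomorphic for $|hx|<1$.

Under $\mathbb E_0$, the variable $2D+n$ is $\chi_n^2$. Hence $\mathbb E_0e^{sD}\le e^{ns^2/2}$ for real $|s|\le1/2$, and $\mathbb E_0e^{|D|/(2\sqrt n)}\le3$. Let

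$$\Omega=\big\{y:\ \mathbb E_0[e^{|D|/(2\sqrt n)}\mid y]\le e^r\big\}.$$

Markov's inequality gives $P^0(\Omega^c)\le3e^{-r}$. For $x\in[-1,1]$, (6) and Jensen's inequality give $\mathbb E_0w_Y(x)^2\le e^{2nh^2}\le2$. Cauchy–Schwarz now bounds $P^x(\Omega^c)$ as claimed.

Fix $y\in\Omega$. Since $16h\le(10r)^{-1}(2\sqrt n)^{-1}$, Jensen's inequality gives $\mathbb E_0[e^{16h|D|}\mid y]\le e^{1/10}$. For complex $|x|\le8$, it follows that

$$\big|\mathbb E_0[e^{-hxD}\mid y]-1\big|\le e^{1/20}-1,\qquad\tfrac n2\,|\log(1+hx)-hx|\le\tfrac1{3200}.$$

Thus $|w_y-1|\le0.1$ on the disc. By Cauchy–Schwarz, $g_y(x)$ has Euclidean norm at most $2\sigma(y)$ there.

The $k$th Taylor coefficient of $g_y$ therefore has norm at most $2\sigma(y)8^{-k}$. Since $\|\Lambda x^k\|\le4^{k-r}$, summing over $k$ proves the last claim. □

### B.4 Proof of Theorem 4.1

In each window put $u_y(x)=\operatorname{clip}_r(f_{t(x)}(y)-y)$ and define

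$$F(y,t(x))=y+(M\widehat\Pi u_y)(x),$$

using the same nodes for all $y$. This has the form (3), with $4r^2$ nodes per window. Each weight is $M/(4r)$ applied to a Lagrange basis polynomial on its own window, and is zero elsewhere.

*Inputs in $\Omega$.* Fix $y\in\Omega$, drop it from the notation, and put $e=u-g$. Then $Mu-g=Me-\Lambda g$. Lemma B.2, inequality (5) and Lemma B.1 give, in turn,

$$
\begin{aligned}
\mathbb E\|M\widehat\Pi u-g\|_w^2
&\le\|Me-\Lambda g\|_w^2+\tfrac{1.1}4\|u-\Pi u\|^2\\
&\le\|Me\|_w^2+0.55\|\Lambda^{1/2}e\|^2+2.2\|e\|\,\|\Lambda g\|+1.65\|\Lambda g\|^2\\
&\le\|e\|_w^2+C4^{-r}(r^2n+\sigma^2).
\end{aligned}
$$

The last line also uses Lemma B.3 and $\|e\|\le r\sqrt n+2\sigma$.

Integrate over $y\in\Omega$ against $P^0$. The weight $w_y(x)$ converts $P^0$ into $P^x$. Thus the contribution of $\Omega$ to the window average of the excess risk of $F$ is, in expectation, at most that of the clipped experts plus $C4^{-r}r^2n$.

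*Inputs outside $\Omega$.* We have $\sum_{a<r}\phi_a(x)^2\le r^2$, and Lemma B.2 gives $\mathbb E\|\widehat\Pi u\|^2\le\|u\|^2\le r^2n$. Hence $\mathbb E\|F(y,t)-y\|^2\le r^4n$ for every $(y,t)$. Also

$$\mathbb E\|f_t^\star(Y_t)-Y_t\|^4\le\mathbb E\|tG\|^4\le48n^2.$$

By Lemma B.3 and Cauchy–Schwarz, $\Omega^c$ contributes at most $Cr^4ne^{-r/4}$.

Sum over the windows with their $d\beta/2$ masses and apply Lemma A.1. The total additive error is at most $Cr^4ne^{-r/4}$, which is at most $\eta$ when the constant in the definition of $r$ is large. □

### B.5 Proof of Theorem 3.1(ii)

Apply Theorem 4.1 to the best experts, with tolerance $\eta/3$. Lemma B.2 gives $\mathbb E\|\omega_j\|^2\le1$, where the norm is taken on the window of $\omega_j$. Some outcome therefore satisfies

$$\mathcal L(F)+\frac\eta{3m}\sum_j\|\omega_j\|^2\le\mathcal B_{\rm untied}(S)+\frac{2\eta}3 .$$

For this outcome, $\|\omega_j\|^2\le3m(n+1)/\eta$. Each weight is a polynomial of degree below $r$ in $t^{-2}$ on its window. Its supremum and Lipschitz constant there are thus $(n/\eta)^{O(1)}$.

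By (N2), $O(\log(n/\eta))$ digits of $t$ and of the coefficients suffice to compute the weights to within any fixed power of $\eta/n$. The exception is a set of $t$ of equally small measure near the window endpoints, where we keep the computed weights bounded by the same supremum. The clipped residuals are bounded, so the precision can be chosen to increase $\mathcal L$ by at most $\eta/3$.

Since $\eta\ge2^{-n}$, the total size is $mS+n^{O(1)}\le2mS$. □

## C Polarization at Two Noise Levels

A *source* is a random bit $\xi$ together with an observation $O$. With $\pi=\mathbb P(\xi=\cdot\mid O)$, define

$$Z=2\,\mathbb E\sqrt{\pi(0)\pi(1)},\qquad V=\mathbb E|\pi(0)-\pi(1)|,\qquad \mathsf H=H(\xi\mid O)/\log2 .$$

The usual pointwise bounds on binary entropy give

$$1-V\le\mathsf H\le Z. \tag{7}$$

If $\xi$ can be guessed from $O$ with error probability $p_e$, then $Z\le2\sqrt{p_e}$. By concavity, degrading the observation cannot decrease $Z$.

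Take $\ell$ independent copies $(\boldsymbol\xi,\mathbf O)$ of a source and a matrix $A\in GL_\ell(\mathbb F_2)$. Put $U=A\boldsymbol\xi$. The $i$th *child* is the bit $U_i$ with observation $(U_{<i},\mathbf O)$. We mark its parameters with the subscript $i$.

### C.1 One step

**Lemma C.1.** *For $0<\kappa<1/4$, put $\Phi=\min(Z,V)^\kappa$. There is $\ell=\ell(\kappa)\ge2$ such that, for every source and uniformly random $A\in GL_\ell(\mathbb F_2)$,*

$$\mathbb E_A\sum_{i=1}^\ell\Phi_i\le\ell^{1/2+2\kappa}\,\Phi .$$

*Proof.* Let $\pi$ now denote the product posterior on $\mathbb F_2^\ell$. Write $\hat\pi(c)=\sum_x(-1)^{c\cdot x}\pi(x)$, and let $|c|$ be Hamming weight.

*Case $Z\le1/\ell$.* Subadditivity of the square root gives

$$Z_i\le\sum_c\mathbb E\sum_x\sqrt{\pi(x)\pi(x+c)}=\sum_cZ^{|c|},$$

where $c$ ranges over vectors with $(Ac)_{<i}=0$ and $(Ac)_i=1$. A fixed nonzero $c$ qualifies with probability at most $2^{1-i}$. Hence

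$$\mathbb E_AZ_i\le2^{1-i}\big((1+Z)^\ell-1\big)\le4\ell\,2^{-i}Z .$$

By (7), $Z+V\ge1$, so $\Phi=Z^\kappa$. Jensen's inequality gives $\mathbb E_A\sum_i\Phi_i\le C_\kappa\ell^\kappa\Phi$.

*Case $V\le1/\ell$.* For $v\in\mathbb F_2^{i-1}$, put $c_v=A^\top(v,1,0,\dots,0)$. Each $c_v$ is uniform among nonzero vectors. Cauchy–Schwarz and Parseval's identity give

$$\sum_{u\in\mathbb F_2^{i-1}}\big|\pi\{U_{\le i}=(u,0)\}-\pi\{U_{\le i}=(u,1)\}\big|\le\Big(\sum_v\hat\pi(c_v)^2\Big)^{1/2}. \tag{8}$$

The left side has mean $V_i$, and $\mathbb E|\hat\pi(c)|=V^{|c|}$. Bounding the right side by $\sum_v|\hat\pi(c_v)|$ yields

$$\mathbb E_AV_i\le2^{i-\ell}\big((1+V)^\ell-1\big)\le2\ell\,2^{i-\ell}V.$$

Again $\mathbb E_A\sum_i\Phi_i\le C_\kappa\ell^\kappa\Phi$.

*Case $\min(Z,V)>1/\ell$.* The variable $-\log_2\pi(\boldsymbol\xi)$ is a sum of $\ell$ independent nonnegative terms $\iota$ with $\mathbb E\iota=\mathsf H$ and $\mathbb E2^\iota\le2$. Take $\lambda=C_\kappa\sqrt{\ell\log\ell}$. For large $\ell$, Bernstein's inequality puts the sum within $\lambda$ of $\ell\mathsf H$, except with probability $\ell^{-3/\kappa}$.

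Suppose $i\ge\ell\mathsf H+2\lambda$. At most $2^{\ell\mathsf H+\lambda}$ words have $\pi(x)\ge2^{-\ell\mathsf H-\lambda}$. Guess one of them that agrees with $U_{<i}$. A wrong word agrees with probability at most $2^{1-i}$ over $A$. Thus

$$\mathbb E_AZ_i\le2\big(\ell^{-3/\kappa}+2^{1-\lambda}\big)^{1/2}.$$

Suppose $i\le\ell\mathsf H-2\lambda$. Let $\pi'$ be the restriction of $\pi$ to words with $\pi(x)\le2^{-\ell\mathsf H+\lambda}$. The discarded mass has mean at most $\ell^{-3/\kappa}$. Inequality (8) also holds for $\pi'$, and Parseval's identity gives

$$\mathbb E_A\sum_v\hat\pi'(c_v)^2\le2^i\sum_x\pi'(x)^2\le2^{-\lambda}.$$

Thus $\mathbb E_AV_i\le\ell^{-3/\kappa}+2^{-\lambda/2}$.

In both ranges, $\mathbb E_A\Phi_i\le1/\ell$ for large $\ell$. At most $4\lambda+1$ indices remain, so

$$\mathbb E_A\sum_i\Phi_i\le4\lambda+2\le(4\lambda+2)\,\ell^\kappa\Phi.$$

All three cases give the claim once $\ell$ is large. □

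### C.2 Iteration and computation

For $x\in\mathbb F_2^N$, write $\chi(x)=((-1)^{x_k})_{k\le N}$. Let $\xi$ be uniform on $\mathbb F_2^N$, and put $\widetilde Y_t=\chi(\xi)+tG$. Given an invertible matrix $A$, put $U=A\xi$. Let $Z_i(t)$ and $V_i(t)$ be the parameters of $U_i$ with observation $(U_{<i},\widetilde Y_t)$.

**Lemma C.2.** *Let $0<\gamma<1/2$, $p\ge1$, $N\ge N_0(\gamma,p)$ and $s',s>0$. Some $A\in GL_N(\mathbb F_2)$ has both of the following properties.*

- *(a) For each $t\in\{s',s\}$, all but $N^{1/2+\gamma}$ indices satisfy $\min(Z_i(t),V_i(t))\le N^{-p}$.*
- *(b) Given nonnegative integers $w_k(0),w_k(1)$ and a prefix $u_{\le i}$, the sum*
$$\Sigma(u_{\le i})=\sum_{x:\,(Ax)_{\le i}=u_{\le i}}\ \prod_kw_k(x_k)$$
*can be computed exactly in time polynomial in $N$ and the bit length of the weights.*

*Proof.* Take $\kappa=\gamma/(p+3)$ and $\ell$ from Lemma C.1. First consider length $\ell^m$ and the matrix $A_1\otimes\cdots\otimes A_m$, with independent uniform invertible factors and lexicographic order.

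Arrange $\xi$ as an array with $\ell$ rows. The transform applies $A_1$ to each column, and then $A_2\otimes\cdots\otimes A_m$ to each row of the resulting intermediate array. Knowing the first $i_1-1$ final rows is equivalent to knowing the first $i_1-1$ intermediate rows. The entries of intermediate row $i_1$, each with the earlier entries and the observations in its column, are independent copies of the $i_1$th child.

By induction, the source with index $(i_1,\dots,i_m)$ is obtained by taking these children successively. Applying Lemma C.1 at each stage gives $\mathbb E\sum_i\Phi_i\le(\ell^m)^{1/2+2\kappa}$.

For general $N$, use a block-diagonal matrix with block lengths given by the base-$\ell$ expansion of $N$. Summed over all blocks and both noise levels, the expectation is at most $C_\ell N^{1/2+2\kappa}$. Fix an outcome attaining this bound. Each index violating (a) contributes more than $N^{-p\kappa}$, which proves (a) for large $N$.

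For (b), the sum factors over blocks. A block not reached by the prefix contributes $\prod_k(w_k(0)+w_k(1))$. In any other block, let $i_1$ be the last row reached, and recover the earlier intermediate rows by linear algebra. In each column, sum the product weights over the at most $2^\ell$ words compatible with those rows, separately for the two values of entry $i_1$. This gives weights for the same problem at length $\ell^{m-1}$.

The recursion uses $O(\ell2^\ell N)$ integer operations, on numbers whose length is $O(N)$ times that of the weights. We may assume $\ell2^\ell\le N$. □

## D Proof of the Lower Bounds

We use two identities for bounded random vectors and $0<t_1<t_2$:

$$I(X;Y_{t_1})-I(X;Y_{t_2})=\int_{t_1}^{t_2}\mathbb E\|X-f_t^\star(Y_t)\|^2\,\frac{dt}{t^3}, \tag{9}$$

$$\mathrm{KL}(P_{t_1}\|Q_{t_1})-\mathrm{KL}(P_{t_2}\|Q_{t_2})=\int_{t_1}^{t_2}\mathcal R(f_t^Q,t)\,\frac{dt}{t^3}. \tag{10}$$

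In (10), $f_t^Q$ is the Bayes denoiser for a second bounded law $Q$, and the excess risk is computed under $P$. The identities are due to Guo et al. (2005) and Verdú (2010), respectively.

### D.1 Messages needed in only one window

A *$(k,\epsilon)$-encoding* for a window $(s',s]\subset[1,2]$ is a family of laws $Q^b$ on $\{-1,1\}^N$, indexed by $b\in\{0,1\}^k$, with two properties.

- **(E1)** If $B$ is uniform and $\widetilde Y_t$ is a noisy sample from $Q^B$, then $H(B\mid\widetilde Y_1)\le\epsilon$ and $I(B;\widetilde Y_2)\le\epsilon$.
- **(E2)** For each $t\in[1,2]$, there is a network $g_t(y,b)$ of size $N^{O(1)}$ with values in $[-1,1]^N$, which ignores $b$ when $t\notin(s',s]$. For every $b$, under $Q^b$,
$$\int_1^2\mathcal R(g_t(\cdot,b),t)\,\frac{dt}{t^3}\le\epsilon.$$

**Lemma D.1.** *There is an absolute $c_0>0$ with the following property. Let $0<\gamma<1/4$, $p\ge4$, $N\ge N_0(\gamma,p)$ and $1\le L\le N^{1/2-2\gamma}$. Every window of length $1/L$ has a $(\lfloor c_0N/L\rfloor,\,4N^{1/2+\gamma})$-encoding and a $(1,\,3N^{-p})$-encoding.*

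*Proof.* Take $A$ from Lemma C.2 at the endpoints $s',s$, and put

$$\mathcal I(t)=\{i:Z_i(t)\le N^{-p}\}.$$

These sets decrease as $t$ increases.

*Counting indices.* Let $\mathsf c(t)$ be the mutual information between one uniform sign and its noisy observation. By (9), $-\mathsf c'(t)\ge c_0$ on $[1,2]$ for an absolute $c_0>0$. The chain rule gives

$$\sum_iI(U_i;\widetilde Y_t\mid U_{<i})=N\mathsf c(t).$$

Together with (7) and Lemma C.2(a), this implies

$$\big|\,|\mathcal I(t)|\log2-N\mathsf c(t)\big|\le2N^{1/2+\gamma},\qquad t\in\{s',s\}. \tag{11}$$

Since $N/L\ge N^{1/2+2\gamma}$ and $\log2<1$, for large $N$ we get

$$|\mathcal I(s')\setminus\mathcal I(s)|\ge c_0N/L>N^{1/2+\gamma}. \tag{12}$$

*Symmetry.* Adding a fixed word $x$ to $\xi$ and multiplying the observation coordinatewise by $\chi(x)$ preserves their joint law. Let $\pi_i$ be the posterior probability of the true value of $U_i$ given $(U_{<i},\widetilde Y_t)$. By this symmetry, the law of $\pi_i$ conditional on $\xi=x$ does not depend on $x$. Hence, for every $x$,

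$$\mathbb E\Big[\sqrt{(1-\pi_i)/\pi_i}\ \Big|\ \xi=x\Big]=Z_i(t),\qquad
\mathbb E[\log(2\pi_i)\mid\xi=x]=I(U_i;\widetilde Y_t\mid U_{<i}). \tag{13}$$

*Computation.* Except with probability $e^{-\Omega(N^2)}$, the observation satisfies $\|y\|_\infty\le N$. On this event, the likelihood weights $e^{\pm y_k/t^2}$, after a common rescaling, can be approximated with relative error $2^{-N}$ by integers with $O(N)$ digits.

Lemma C.2(b) then computes the posterior odds of $U_i$ given any prefix, with relative error $O(N2^{-N})$. Setting one weight to zero likewise gives each coordinate of the posterior mean of $\chi(\xi)$ given a prefix, with additive error $O(N2^{-N})$. By (N2), these computations are networks of polynomial size. We clip their outputs to $[-1,1]^N$.

*Decoding.* Suppose that $\mathcal I\subset\mathcal I(t)$ and that the bits $U_i$ with $i\notin\mathcal I$ are known. Decide the remaining bits in order, using the computed odds. When the computation is accurate, a first error at $i$ requires $(1-\pi_i)/\pi_i\ge1/4$. By (13), this has probability at most $2N^{-p}$. Thus the decoder recovers each fixed $\xi$ with error probability at most $3N^{-3}$. Its mean squared error is at most $12N^{-2}$.

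*The first encoding.* By (12), we can place $b$ in $k=\lfloor c_0N/L\rfloor$ positions of $\mathcal I(s')\setminus\mathcal I(s)$. Fill $\mathcal I(s)$ with uniform bits, and set all other bits of $U$ to zero. Let $Q^b$ be the law of $\chi(A^{-1}U)$.

For $t\le s'$, decode with $\mathcal I=\mathcal I(s')$, which does not need $b$. For $s'<t\le s$, decode with $\mathcal I=\mathcal I(s)$, using $b$. For $t>s$, use a rounded version of $\tanh(y/t^2)$, the Bayes denoiser of the uniform law $Q^{\rm unif}$ on the cube.

Every Gaussian $\mathcal N(\chi(x),s^2I)$ has divergence $N\mathsf c(s)$ from $Q^{\rm unif}_s$. Computing the mutual information under $Q^b$, we therefore get

$$\mathrm{KL}(Q_s^b\|Q_s^{\rm unif})=N\mathsf c(s)-I(\xi;\widetilde Y_s)\le N\mathsf c(s)-|\mathcal I(s)|\log2+1\le3N^{1/2+\gamma}.$$

The two inequalities use Fano's inequality and (11). By (10), this bounds the integrated excess risk above $s$, up to a rounding error $o(1)$. This proves (E2).

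The same divergence bound controls $I(B;\widetilde Y_s)$, and hence $I(B;\widetilde Y_2)$. Decoding at $t=1$ and Fano's inequality give $H(B\mid\widetilde Y_1)\le1$. This proves (E1).

*The second encoding.* By (12) and Lemma C.2(a), some index $i$ has both $Z_i(s')\le N^{-p}$ and $V_i(s)\le N^{-p}$. Let $Q^b$ be the law of $\chi(\xi)$ given $U_{<i}=0$ and $U_i=b$. Put $\bar Q=(Q^0+Q^1)/2$. By (13), for both values of $b$,

$$\mathrm{KL}(Q_t^b\|\bar Q_t)=I(B;\widetilde Y_t)=I(U_i;\widetilde Y_t\mid U_{<i}),$$

where the last quantity refers to uniform $\xi$. It is nonincreasing in $t$ and at most $\log2$. By (7), it is at least $\log2-N^{-p}$ at $s'$ and at most $N^{-p}$ at $s$. This proves (E1).

Use the Bayes denoiser of $Q^b$ inside the window and that of $\bar Q$ outside it. Both are posterior means given a prefix, so both have polynomial-size approximations as above. By (10), each side of the window contributes at most $N^{-p}$. Rounding contributes $e^{-\Omega(N)}$. This proves (E2). □

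### D.2 The family, and proof of Theorem 5.1(a)

Set $N=\lfloor n/2\rfloor$, $\gamma=\alpha/3$ and $p=q+4$. Let $L$ be a power of two in $[C_1K,2C_1K)$, where the absolute constant $C_1\ge1$ is chosen below. For large $n$, we have $L\le N^{1/2-2\gamma}$.

Divide $(1,2]$ into $L$ equal windows. Give each a $(k,\epsilon)$-encoding from Lemma D.1, of the first kind for the first pair $(\varepsilon,\Gamma)$ and of the second kind for the second.

By (N3), any map $\{0,1\}^a\to\{0,1\}^k$ has a network of size at most $C_2k2^a/a$. Let $a$ be the largest integer for which this is at most $S/2$. Since $k\le n$ and $S\ge n^C$, maximality gives

$$\tfrac12\log_2S\le a\le2\log_2S,\qquad k2^a\ge c_2S\log S, \tag{14}$$

with $c_2>0$ absolute.

The family is indexed by all tables $\theta:[L]\times\{0,1\}^a\to\{0,1\}^k$. A sample $X\sim\mu_\theta$ is drawn as follows.

1. Choose a uniform address $E=(J,W)\in[L]\times\{0,1\}^a$.
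2. Fill $N$ coordinates with a sample from the encoding of $\theta(E)$ for window $J$.
3. Write each of the at most $3\sqrt n$ address bits as a sign, repeated $\lceil n^{1/4}\rceil$ times.
4. Set the remaining coordinates to one.

For large $n$, these fields fit in $n$ coordinates. At any $t\le2$, the signs of the block sums recover $E$ with error probability at most $\delta=3\sqrt n\,e^{-n^{1/4}/8}$.

Now fix $t$ in window $j$. The expert stores only the map $\theta(j,\cdot)$. It decodes the address and outputs its clean representation, together with the padding. On the first $N$ coordinates it applies the network (E2) of the decoded window, which needs a table entry only if that window is $j$. The size is at most $S/2+Ln^{O(1)}\le S$.

Address errors add at most $4n\delta$ to the risk. Revealing $E$ can only decrease the Bayes risk. Hence, for every $\theta$,

$$\mathcal B_{\rm untied}(S)\le\epsilon+4n\delta\le\varepsilon. \qquad\square$$

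### D.3 Proof of Theorem 5.1(b) and (c)

Choose the table $\Theta$ uniformly, and then draw $X\sim\mu_\Theta$. Let $F$ be any network of size at most $KS$ chosen as a function of $\Theta$.

*The network misses half of a typical entry.* By (N1), $H(F)\le4KS\log(KS)\le8KS\log S$. The entries of $\Theta$ are independent, and $E$ is independent of $\Theta$. Data processing and (14) give

$$I(F;X)\le I(F;\Theta(E)\mid E)=\frac1{L2^a}\sum_eI(F;\Theta(e))\le\frac{H(F)}{L2^a}\le\frac{8k}{c_2C_1}.$$

Choose $C_1$ so that this is at most $\frac k2\log2$.

By (E1),

$$I(\Theta;Y_1\mid E)\ge k\log2-\epsilon,\qquad I(\Theta;Y_2)\le I(\Theta;Y_2\mid E)\le\epsilon.$$

Also $I(\Theta;Y_1)\ge I(\Theta;Y_1\mid E)-H(E\mid Y_1)$, and Fano's inequality gives $H(E\mid Y_1)=o(1)$. Since $F$ is a function of $\Theta$, we have $I(\Theta;Y_t\mid F)=I(\Theta;Y_t)-I(F;Y_t)$. Therefore

$$I(\Theta;Y_1\mid F)\ge\tfrac k2\log2-\epsilon-o(1),\qquad I(\Theta;Y_2\mid F)\le\epsilon. \tag{15}$$

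*Denoising loss.* Let $F$ be an optimal shared network for $\mu_\Theta$. Its output is a function of $(F,Y_t,t)$. Its excess risk, averaged over $\Theta$, is thus at least

$$\mathbb E\|X-\mathbb E[X\mid Y_t,F]\|^2-\mathbb E\|X-\mathbb E[X\mid Y_t,\Theta]\|^2 .$$

Apply (9) conditionally on $F$ and conditionally on $\Theta$. The chain rule gives

$$I(X;Y_t\mid F)-I(X;Y_t\mid\Theta)=I(\Theta;Y_t\mid F).$$

Together with (15), this yields

$$\mathbb E_\Theta\,\mathcal B_{\rm share}(KS)\ge I(\Theta;Y_1\mid F)-I(\Theta;Y_2\mid F)\ge\tfrac k2\log2-2\epsilon-o(1). \tag{16}$$

For the first encoding, $k\asymp n/K\ge n^{1/2+\alpha}$ and $\epsilon=O(n^{1/2+\alpha/3})$. The right side of (16) is then at least $cn/K$. For the second, it is $\frac12\log2-o(1)\ge1/4$. Some table attains the average, which proves (b).

*Generation.* Now let $F$ minimize $\mathrm{KL}(P_1^\Theta\|\widehat P_F)$, where $P_1^\Theta$ is the law of $Y_1$ under $\mu_\Theta$. Conditional on $F$, the average divergence to a fixed law is smallest when that law is the conditional mixture. Hence

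$$\mathbb E_\Theta\,\mathrm{KL}(P_1^\Theta\|\widehat P_F)\ge I(\Theta;Y_1\mid F)\ge\Gamma$$

by (15). This proves (c). □
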